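# HOW MUCH CAN THE NUMBER OF ALTERNATING CYCLES VARY AMONG (0, 1)-MATRICES WITH GIVEN MARGINALS?

Claude

*Autonomous unpublished manuscript*

*SUMMARY.* Suppose that at least two (0, 1)-matrices have given marginals, and let $\Delta$ and $\delta$ be the largest and the smallest number of alternating cycles among them. For $m\times n$ matrices without structural zeros, we show that the largest possible value of $\Delta/\delta$ is exactly $(m-1)(n-1)/(m+n-3)$. For $n\times n$ matrices with structurally zero diagonal, it is $(2-\sqrt2)n+O(n^{3/4})$. In particular, the bound 2 observed empirically by Rao, Jana and Bandyopadhyay fails in both settings.

*AMS subject classification.* 05B20, 05C07, 05C20, 05C35, 60J10.

*Keywords and phrases.* (0, 1)-matrices, alternating rectangle, interchange graph, switching, MCMC.

## 1. Introduction

Incidence tables in ecology and adjacency matrices of social networks are commonly randomized by local changes that preserve all row and column sums. Rao, Jana and Bandyopadhyay (1996) treated two versions of this task. In *Problem I*, the class $\mathfrak C$ consists of all $m\times n$ (0, 1)-matrices with row sums $r_i$ and column sums $c_k$. In *Problem II*, $m=n$ and the diagonal is structurally zero, so that the matrices represent digraphs.

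An *alternating rectangle* is a submatrix $\left[\begin{smallmatrix}1&0\\0&1\end{smallmatrix}\right]$ or $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ containing no structural zero. A *compact alternating hexagon* consists of the six off-diagonal cells on three nodes that induce a directed triangle. The *alternating cycles* are the rectangles in Problem I, and the rectangles together with the hexagons in Problem II. We write $d(\mathbf A)$ for their number in $\mathbf A$ and put
$$\Delta=\max_{\mathbf A\in\mathfrak C}d(\mathbf A),\qquad \delta=\min_{\mathbf A\in\mathfrak C}d(\mathbf A).$$
Any two members of $\mathfrak C$ are joined by a sequence of switches, each exchanging the 0's and 1's of one alternating cycle (Ryser, 1957; Rao *et al.*, 1996, Theorems 1 and 2). We assume throughout that $|\mathfrak C|\ge2$, so that $\delta\geq1$.

The ratio $\Delta/\delta$ enters simulation in two ways. If one always switches along a randomly chosen cycle, it is the ratio of the largest stationary probability to the smallest. To remove this bias, Rao *et al.* use a number $K\ge\Delta$, and $\Delta/\delta$ is the factor by which the count in the observed matrix may fall short of $\Delta$. At the end of their Section 3 they report that $\Delta\le2\delta$ in all their examples, and leave open whether this always holds.

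In this paper we ask for the best bound on $\Delta/\delta$ for matrices of a given order, and whether the zero diagonal affects it. For Problem I we find the bound exactly. It exceeds 2 precisely when $(m-3)(n-3)>2$, and it is asymptotic to $n/2$ for square matrices. We also obtain the sharp inequality $\Delta\le(\delta+1)^2/4$ for Problem I. One might expect that forbidding $n$ of the $n^2$ cells would leave the constant $1/2$ unchanged. We show that it raises the constant to $2-\sqrt2=0.5857\ldots$.

In Problem I, $\Delta$ and $\delta$ are the extreme degrees of the interchange graph of Brualdi (1980), and Qian (1999) gave tight upper bounds for $\Delta$ alone. For undirected graphs, Schvöllner and Pastine (2025) gave formulas for the number of switches. Schvöllner (2026) found, for every $k\geq4$, a graph in which one switch raises this number from $k$ to $2k-2$. Fu, Qin and Wang (2026) determined the worst-case spectral gap of the lazy swap chain for Problem I. We have not found any earlier determination of the largest value of $\Delta/\delta$, or of its order of growth.

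## 2. Inversions

We first describe some quantities that are fixed by the marginals. From now on, "a 0" means a non-structural 0. We number the columns so that $c_1\ge\dots\ge c_n$. In Problem II this is a numbering of the nodes, and we break ties so that $r_k\ge r_l$ whenever $k<l$ and $c_k=c_l$.

*Definition.* An *inversion* $(i;k,l)$ consists of a 0 in cell $ik$ and a 1 in cell $il$, where $k<l$.

For $k<l$, let $u_{kl}$ and $v_{kl}$ be the numbers of rows that read $(0,1)$ and $(1,0)$, respectively, in columns $k,l$. There are $\sum u_{kl}$ inversions and $\sum u_{kl}v_{kl}$ alternating rectangles, and each rectangle contains exactly one inversion. Comparing the two column sums gives
$$v_{kl}=\begin{cases}u_{kl}+c_k-c_l&\text{in Problem I},\\ u_{kl}+c_k-c_l+a_{kl}-a_{lk}&\text{in Problem II}.\end{cases}\tag{1}$$

For $0\le q\le n$, let $z_i(q)$ be the number of 0's of row $i$ in the first $q$ columns, and $o_i(q)$ the number of its 1's in the remaining columns. Put $\mu_i(q)=\min(z_i(q),o_i(q))$. The difference $o_i(q)-z_i(q)$ equals $r_i-q+1$ if row $i$ has a structural zero in the first $q$ columns, and $r_i-q$ otherwise. Hence
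$$\mu_i(q)=z_i(q)\ \text{ if } q\le r_i,\qquad \mu_i(q)=o_i(q)\ \text{ if } q>r_i.\tag{2}$$
It also follows that
$$g(q):=\sum_i\mu_i(q)=\sum_{l>q}c_l-\sum_i\max\{o_i(q)-z_i(q),\,0\}\tag{3}$$
is the same for all members of $\mathfrak C$. Note that $g(0)=g(n)=0$. We put
$$G=\sum_{q=1}^{n-1}g(q),\qquad T=\sum_{q=1}^{n-1}(c_q-c_{q+1})g(q).$$

**Lemma 1.** (i) *The number of inversions is $G$ in Problem I. In Problem II it is $G-\sum_i\mu_i(i)$, which is at least $G/2$.*

(ii) *For any choice of the $q_i$, we have $\sum_i\mu_i(q_i)^2\le G$.*

(iii) *If $x_1\ge\dots\ge x_n$, then*
$$\sum_q(x_q-x_{q+1})g(q)\le\sum_{k<l}u_{kl}(x_k-x_l)\le(n-1)\sum_q(x_q-x_{q+1})g(q).$$

*Proof.* In a word of 0's and 1's, replace an adjacent 01 by 10. This removes one inversion. It lowers $\min(z,o)$ by one at the gap between the two letters and changes it at no other gap. Sorting the word in this way shows that its number of inversions is the sum of $\min(z,o)$ over all gaps. In Problem II we apply this to row $i$ with its structural zero deleted, where $q=i-1$ and $q=i$ represent the same gap. This proves (i).

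Row $i$ has at least $z_i(q)o_i(q)\ge\mu_i(q)^2$ inversions, which gives (ii). Finally,
$$\sum_{k<l}u_{kl}(x_k-x_l)=\sum_q(x_q-x_{q+1})\sum_i z_i(q)o_i(q),\tag{4}$$
and $\mu_i(q)\le z_i(q)o_i(q)\le(n-1)\mu_i(q)$. This gives (iii). ∎

These objects are not new. The $g(q)$ are the slacks in the existence criteria of Gale (1957), Ryser (1957) and Fulkerson (1960). In Problem I, inversions are the "01-pairs" of Foster and Shou (2025), whose Theorem 3.2 implies that their number is constant on $\mathfrak C$. That an inversion forces a rectangle in Problem I is used, for instance, by Ellison, Jouve and Stone (2022).

## 3. The ratio for Problem I

**Theorem 1.** *For every class of $m\times n$ matrices in Problem I with $|\mathfrak C|\geq 2$,*
$$\frac\Delta\delta\le\frac{(m-1)(n-1)}{m+n-3}.$$
*For all $m,n\ge2$, some class attains equality.*

*Proof.* For equality, take row sums $(n-1,1,\dots,1)$ and column sums $(m-1,1,\dots,1)$. The unique matrix with $a_{11}=0$ has $(m-1)(n-1)$ rectangles. Any other member has a single 1 outside the first row and column, say in row $j$. Row $j$ forms $n-1$ rectangles with row 1 and one with each remaining row. There are no others, so the total is $m+n-3$.

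We turn to the inequality. Its right side is non-decreasing in $m$ and $n$, and deleting a constant row or column does not affect $d$. So we may assume that no line is constant, and that $m\le n$. Let $d(\mathbf A)=\Delta$.

For columns $k<l$ of $\mathbf A$, write $u=u_{kl}$, $v=v_{kl}$, and let $e=m-u-v$ be the number of rows in which they agree. Put
$$\sigma_{kl}=u\,[(n-2)e+(n-m-1)(u-1)].$$
Expanding and using (1), we get
$$(m+n-3)uv=(m-1)(n-1)u+(m-1)u(c_k-c_l)-\sigma_{kl}.$$
Let $S=\sum\sigma_{kl}$ and $Y=\sum u_{kl}(c_k-c_l)$. Summing over all pairs gives
$$\begin{aligned}(m-1)(n-1)\delta-(m+n-3)\Delta={}&S+(m-1)\,[(n-1)T-Y]\\&+(m-1)(n-1)\,[\delta-G-T].\end{aligned}\tag{5}$$
The first bracket is non-negative by Lemma 1(iii). So is the second, because (1) and Lemma 1 give, for every $\mathbf B\in\mathfrak C$,
$$d(\mathbf B)-G-T\ \ge\ \sum_{k<l}u_{kl}(\mathbf B)\,(u_{kl}(\mathbf B)-1).\tag{6}$$
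If $m<n$, then $S\ge0$ and the proof is complete.

Now let $m=n$, so that $\sigma=u[(n-2)e-(u-1)]$. Define the *level* of a line as the smaller of its numbers of 0's and 1's. Say that two columns *cross* if $u\ge1$. Columns that do not cross have $\sigma=0$. Two complementary columns of level $s$ have $\sigma=-s(s-1)$.

We claim that if two columns cross but are not complementary, and $s$ is the level of either one, then
$$\sigma\ge s(s-1).\tag{7}$$
Indeed, $u\le s\le n/2$ and $v\le n-s$, so $u+e\ge s$. If $e\ge2$, then $\sigma\ge(s-1)u(2e-1)\ge(s-1)(u+e)$. If $e=1$, then $u$ is $s-1$ or $s$, and $\sigma\ge u(2s-1-u)=s(s-1)$. This proves (7).

If $\mathbf A$ has no complementary columns, then $S\geq0$. Otherwise, among all complementary pairs of rows and of columns, choose one of the largest level. Transposing the class at the outset if necessary, we may take it to be a pair of rows. It divides the columns into two sides, of sizes $n_1$ and $n_2$, according to the entry in the first of the two rows. Columns on different sides cross. Complementary columns lie on different sides, and by our choice their level is at most $\min(n_1,n_2)$.

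We may suppose $S<0$. Pairs within a side have $\sigma\geq0$. Consider a column on the first side that has level $s$ and is complementary to exactly $\beta$ columns. By (7), its pairs with the second side contribute at least $-s(s-1)(2\beta-n_2)$. So some such column has $s\ge2$ and $2\beta>n_2$. Fix it, and let $\alpha$ be the number of columns equal to it.

Each of the other $n_1-\alpha$ columns on the first side is complementary to at most $n_2-\beta$ columns. Let its level be $s'$, and put $\lambda=\max\{s(s-1),s'(s'-1)\}$. It has $\sigma\ge\lambda$ with each of the $\beta$ columns above, and $\sigma\ge-\lambda$ with each of its own complements. It therefore contributes at least $s(s-1)(2\beta-n_2)$. Thus
$$0<-S\le s(s-1)(2\alpha-n_1)(2\beta-n_2),$$
and in particular $2\alpha>n_1$. The two sides now play symmetric roles, so assume $\alpha\le\beta$. Since $n_1\ge s$ and $n_2\ge\beta$,
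$$-S\le s(s-1)(2\alpha-s)\beta.\tag{8}$$

Suppose first that $s<n/2$. The two groups of equal columns have sums $n-s$ and $s$, so they are separated by some $q$ with $c_q>c_{q+1}$. At this $q$, at least $s$ rows have $\mu_i(q)\ge\alpha$. Since $\max(z,o)\le n-\mu$, we always have $(n-1)\mu-zo\ge\mu(\mu-1)$. So (4) gives
$$(n-1)T-Y\ge s\alpha(\alpha-1)\ge s(s-1)(2\alpha-s),$$
where the last step is the inequality $(\alpha-s)(\alpha-s+1)\ge0$. As $\beta\le n-1$, it follows from (8) that (5) is non-negative.

Suppose next that $s=n/2$. Then $n_1=n_2=s$ and $\alpha\beta\ge(s+1)^2/4>s$, so $\alpha\beta-s\ge\alpha\beta/(s+1)$. Counting inversions between the two sides gives $G\ge\alpha\beta s+s^2-\alpha\beta$. Using $u(u-1)\ge2(u-1)$ in (6), we get
$$\delta-G-T\ge2\Big(G-\binom n2\Big)\ge2(s-1)(\alpha\beta-s)\ge\frac{2(s-1)\alpha\beta}{s+1}.$$
Since $2(2s-1)^2\ge s(s+1)$, the last term of (5) is at least $s(s-1)\alpha\beta$. This is at least $-S$ by (8), because $\alpha\le s$. So (5) is again non-negative. ∎

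The theorem also yields a bound that does not involve the order.

**Theorem 2.** *In Problem I, $\Delta\le\lfloor(\delta+1)^2/4\rfloor$. For every value $\delta\ge1$, some class attains equality.*

*Proof.* Represent a matrix by a bipartite tournament, with an arc from row $i$ to column $k$ if $a_{ik}=1$ and the opposite arc otherwise. Alternating rectangles are its directed 4-cycles. Reversing a cycle does not change the strong components. So all members of $\mathfrak C$ have the same components, and the submatrix on each component has fixed marginals.

We check that a component with $N>1$ vertices has at least $N-3$ directed 4-cycles. A shortest cycle in it has length 4. Starting from this cycle, we enlarge a strongly connected set $V$ within the component.

Suppose a vertex outside $V$ has both an in-neighbour and an out-neighbour in $V$. A shortest path in $V$ from its out-neighbours to its in-neighbours has length 2, so adding this vertex adds a 4-cycle. If there is no such vertex, strong connectivity gives an arc $y\to y'$ outside $V$ such that $y$ only receives arcs from $V$ and $y'$ only sends arcs to $V$. This arc forms a 4-cycle with each of two arcs of the initial cycle, and we add both $y$ and $y'$. This proves the count.

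So a component of order $m'\times n'$ with more than one vertex has $1\le D\le\delta$, where $D=m'+n'-3$. By Theorem 1, its numbers of rectangles in two members of $\mathfrak C$ differ by a factor of at most $(D+1)^2/(4D)\le(\delta+1)^2/(4\delta)$. Summing over the components gives the inequality. For equality, use the class in Theorem 1 with $m+n-3=\delta$ and $|m-n|\le1$. ∎

## 4. The ratio for Problem II

Let $\rho(n)$ be the largest value of $\Delta/\delta$ over all classes of Problem II with $n$ nodes and $|\mathfrak C|\ge2$. Put $\kappa=2-\sqrt2$, so that $1-2\kappa+\kappa^2/2=0$. All implied constants below are absolute.

**Theorem 3.** *We have $\kappa n-O(1)\le\rho(n)\le\kappa n+O(n^{3/4})$.*

We first give the construction. We then prove two upper bounds, one for large $\delta$ and one for small $\delta$.

4.1 *The construction.* Let $4\le t\le n$, and call the nodes $t+1,\dots,n$ *extra*. (In this subsection the nodes are not numbered by column sums.) Start with the arcs $i\to j$ for $1\le i<j\le t$. Let every extra node send an arc to each other node except 1, and receive an arc from each other node except $t$. From this digraph form

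- $\mathbf B$, by adding the arcs $i\to i-2$ for $3\le i\le t$;
- $\mathbf A$, by adding the arcs $i\to i-1$ for $3\le i\le t-1$ and the arc $t\to1$.

These have the same marginals. For $n=t=5$, with crosses for structural zeros,
$$\mathbf A=\begin{bmatrix}\times&1&1&1&1\\0&\times&1&1&1\\0&1&\times&1&1\\0&0&1&\times&1\\1&0&0&0&\times\end{bmatrix},\qquad
\mathbf B=\begin{bmatrix}\times&1&1&1&1\\0&\times&1&1&1\\1&0&\times&1&1\\0&1&0&\times&1\\0&0&1&0&\times\end{bmatrix}.$$
Here $d(\mathbf A)=5$ and $d(\mathbf B)=2$, so the bound 2 already fails for five nodes.

In general, let $Z_i$ be the set of columns in which row $i$ of $\mathbf B$ has a 0. Then $Z_1$ is empty, and $Z_i=\{1\}$ if $i=2$ or $i$ is extra. For $3\le i\le t$, the set $Z_i$ is $\{1,\dots,i-1\}\setminus\{i-2\}$, together with the extra nodes when $i=t$. Two rows with nested sets form no rectangle, and neither do rows 2 and 3. This leaves the following:

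- each extra row forms one rectangle with row 3;
- rows $i$ and $i+1$ form one rectangle for $3\le i\le t-2$;
- rows $t-1$ and $t$ form $n-t+1$ rectangles.

There is no hexagon, since every unreciprocated arc goes forward when the extra nodes are placed between 1 and 2. Hence $d(\mathbf B)=2n-t-3$.

In $\mathbf A$, the arc $t\to1$ forms a rectangle with every arc that avoids the nodes 1 and $t$. Counting these arcs gives
$$\rho(n)\ge\frac{(n-2)(n-3)-\binom{t-3}2}{2n-t-3}.\tag{9}$$
For $t=\kappa n+O(1)$, the right side is $n(1-\kappa^2/2)/(2-\kappa)+O(1)=\kappa n+O(1)$.

4.2 *Classes with many cycles.* We return to the numbering of Section 2. In Problem II an inversion need not lie in a rectangle, but the following substitute is enough.

**Lemma 2.** *In Problem II, $T\le\delta$ and $G\le10\delta$. Every member of $\mathfrak C$ has at most $G$ compact alternating hexagons.*

*Proof.* Take any $\mathbf A\in\mathfrak C$. By (1), an inversion $(i;k,l)$ lies in $v_{kl}\ge c_k-c_l$ rectangles. So $d(\mathbf A)\ge T$ by Lemma 1(iii).

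At most $d(\mathbf A)$ inversions have $v_{kl}\ge1$. If $(i;k,l)$ has $v_{kl}=0$, then (1) forces $c_k=c_l$, $a_{kl}=0$ and $a_{lk}=1$. Since $r_k\ge r_l$, there is $y\notin\{k,l\}$ with $a_{ky}=1$ and $a_{ly}=0$. There are three cases.

- If $y=i$, the nodes $i,k,l$ carry a hexagon.
- If $y\ne i$ and $a_{iy}=1$, rows $i,l$ and columns $k,y$ form a rectangle.
- If $y\ne i$ and $a_{iy}=0$, rows $i,k$ and columns $l,y$ form a rectangle.

The cycle, together with the choice of $i$ and $y$ in it, determines the inversion. So each cycle arises at most four times. There are therefore at most $5d(\mathbf A)$ inversions, and $G\le10d(\mathbf A)$ by Lemma 1(i).

Finally, a hexagon on nodes $i_1<i_2<i_3$ contains an inversion in row $i_1$ or row $i_2$, and this inversion determines the three nodes. ∎

**Lemma 3.** *In Problem II,*
$$\Delta\le\Big(\frac n2+1\Big)\Big(\delta+O\big(\sqrt{n\delta}+\delta^{2/3}+n\delta^{1/3}\big)\Big).$$

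*Proof.* Put $\varepsilon_k=1$ if $r_k\ge k$ and $\varepsilon_k=0$ otherwise. By the rule for ties, $x_k=c_k+\varepsilon_k$ is non-increasing. Let $T^+=\sum_q(x_q-x_{q+1})g(q)$. Equation (1) becomes
$$v_{kl}=u_{kl}+x_k-x_l+(a_{kl}-\varepsilon_k)+(\varepsilon_l-a_{lk}).\tag{10}$$
As $u_{kl}+v_{kl}\le n-2$, we have $2v_{kl}\le n+x_k-x_l$. Lemmas 1 and 2 now give $\Delta\le(n/2+1)(G+T^+)$.

To bound $G+T^+$, take a matrix with $\delta$ cycles. Call a pair $k<l$ with $u_{kl}\ge1$ *bad* if

(a) $\varepsilon_k=1$ and $a_{kl}=0$, or

(b) $\varepsilon_l=0$ and $a_{lk}=1$.

By (10), the quantity $u_{kl}v_{kl}-u_{kl}(1+x_k-x_l)$ is non-negative unless the pair is bad. In all cases it is at least $u_{kl}(u_{kl}-3)\ge-2$. Also $\sum_i\mu_i(i)\le\sqrt{nG}$ by Lemma 1(ii). So, if there are $b$ bad pairs, Lemma 1 gives
$$G+T^+\le\delta+\sqrt{nG}+2b.$$

Put $\omega=\delta^{1/3}$. At most $\delta/\omega$ bad pairs have $v_{kl}>\omega$. Fix $l$, and let $F$ be the set of $k$ for which $(k,l)$ is bad of type (a) and $v_{kl}\le\omega$. All rows in $F$ have a 0 in column $l$. Hence each column of the principal submatrix on $F$ has at most $\omega$ 1's. Counting the 0's below its diagonal, and using (2) and Lemma 1(ii), we get
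$$\binom{|F|}2-\omega|F|\le\sum_{k\in F}z_k(k)=\sum_{k\in F}\mu_k(k)\le\sqrt{|F|\,G}.$$
Thus $|F|=O(\omega+G^{1/3})=O(\delta^{1/3})$.

For type (b), fix $k$ and let $F$ be the corresponding set of $l$. All rows in $F$ have a 1 in column $k$, so each column of the principal submatrix has at most $\omega$ 0's. Counting the 1's above its diagonal, with $o_l(l)=\mu_l(l)$, gives the same bound. Hence $b=O(\delta^{2/3}+n\delta^{1/3})$. ∎

4.3 *Classes with few cycles.* Here we use rows and columns together. The sorted row sums trace a staircase. We shall bound $\Delta$ from above by a sum of areas cut off by this staircase, and $\delta$ from below by the sum of the corresponding lengths.

Permute the rows, independently of the columns, so that $r_1\ge\dots\ge r_n$, with ties arranged by decreasing column sum of the node. Each line still has one structural zero, and $g$ is unchanged. Let $h(p)$, $G'$ and $T'$ denote $g(p)$, $G$ and $T$ for the transposed class. By Lemma 2, $T'\le\delta$ and $G'\le10\delta$.

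We call the inversions of the transpose *vertical*, and the earlier ones *horizontal*. A rectangle contains one of each kind. These two share a cell and together determine the rectangle.

For $1\le p\le n$, put $\gamma_p=|\{k:c_k\ge p\}|$ and $w_p=r_p-r_{p+1}$, where $r_{n+1}=0$. Then $k\le\gamma_p$ if and only if $p\le c_k$, and
$$T=\sum_pg(\gamma_p),\qquad T'=\sum_pw_ph(p).$$

Let $L=\lceil\sqrt n\,\rceil$. Cut $\{1,\dots,n\}$ into *blocks* by making a cut after each integer of one residue class modulo $L$. Let $P$ be the union of those blocks in which the sum of the $w_p$ is at most the length of the block.

**Lemma 4.** *The residue class can be chosen so that*
$$\sum_{p\in P}g(\gamma_p)+\sum_{p\notin P}w_ph(p)\le\delta\,(1+22/L).$$

*Proof.* Take a matrix with $\delta$ cycles. In each row and for each $t$, pair the $t$-th 0 from the left with the $t$-th 1 from the right, provided that the 0 comes first. Call these inversions *primary*. Exactly $g(q)$ primary inversions $(i;k,l)$ have $k\le q<l$. Define primary vertical inversions in the same way. A cell lies in at most one primary inversion of each kind.

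A primary vertical inversion in column $k$ and rows $i<j$ satisfies
$$i\le c_k+1\le j.\tag{11}$$
Indeed, suppose it is the $t$-th one in its column. The first $i$ cells hold $t$ 0's, at most $c_k-t$ 1's and at most one structural zero. The first $j$ cells hold at least $t$ 0's and exactly $c_k-t+1$ 1's.

Let $R_1$ be the set of rectangles whose horizontal inversion is primary and whose columns $k<l$ are such that $(c_l,c_k]$ meets $P$. Let $R_2$ be the set of rectangles whose vertical inversion is primary and whose rows $i<j$ are such that $[i,j)$ is not contained in $P$. By (1), a horizontal inversion lies in at least $c_k-c_l$ rectangles, and a vertical one in at least $r_i-r_j=\sum_{i\le p<j}w_p$. Therefore
$$|R_1|\ge\sum_{p\in P}g(\gamma_p),\qquad |R_2|\ge\sum_{p\notin P}w_ph(p).$$
Since $|R_1|+|R_2|\le\delta+|R_1\cap R_2|$, it remains to bound the intersection.

Choose the residue class uniformly at random, and consider a rectangle both of whose inversions are primary. By (11), applied to column $k$ or column $l$, the set $[c_l+1,c_k+1]\cup[i,j]$ is an interval. The rectangle can belong to $R_1\cap R_2$ only if this interval is cut. This has probability at most $(c_k-c_l+j-i)/L$.

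A primary inversion lies in at most two such rectangles, one for each of its cells. The sum of $c_k-c_l$ over primary horizontal inversions is $T$, and the sum of $j-i$ over primary vertical inversions is $G'$. So the expected size of $R_1\cap R_2$ is at most $2(T+G')/L\le22\delta/L$. ∎

Fix such a choice. For an interval $J\subseteq\{1,\dots,n\}$, put
$$\ell(J)=|J\cap P|+\sum_{p\in J\setminus P}w_p,\qquad M(J)=\max\Big(|J|,\sum_{p\in J}w_p\Big)\le n.$$
The constant $\kappa$ comes from the next lemma.

**Lemma 5.** *The sum of $w_{p'}$ over all pairs $p,p'\in J$ with $p'\le p$ is at most $(\kappa\ell(J)+2L)M(J)$. The same holds with $p'\ge p$.*

*Proof.* The blocks cut $J$ into pieces. Let their lengths be $N_\nu$ and their $w$-sums be $W_\nu$, with totals $N$ and $W$. Put $X_\nu=\min(N_\nu,W_\nu)\le L$, $X=\sum X_\nu$ and $M=M(J)$.

A piece that is a whole block contributes $\max(N_\nu,W_\nu)$ to $\ell(J)$. Each of the at most two other pieces contributes at least this maximum minus $L$. Hence $N+W-X\le\ell(J)+2L$.

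The first sum in the statement omits all pairs with $p'$ in a later piece than $p$, and the second omits all those with $p'$ in an earlier piece. So each is at most
$$NW-\sum_{\nu<\nu'}X_\nu X_{\nu'}\le NW-\frac{X^2}2+\frac{LM}2.$$
Now $NW-\kappa M(N+W)\le(1-2\kappa)M^2$ and $\kappa MX-X^2/2\le\kappa^2M^2/2$. The right sides add up to zero, so
$$NW-X^2/2\le\kappa M(N+W-X).$$
The lemma follows, since $2\kappa+\tfrac12<2$. ∎

**Lemma 6.** *In Problem II, $\Delta\le\delta\,\big(\kappa n+O(\sqrt n+\sqrt\delta)\big)$.*

*Proof.* Put $E=\sqrt{2G}+1=O(\sqrt\delta)$. We first show that
$$r_{p+1}-E\le\gamma_p\le r_p+E\qquad(1\le p\le n).\tag{12}$$
From (3),
$$|\{i:r_i\ge q\}|-1-c_q\ \le\ g(q)-g(q-1)\ \le\ |\{i:r_i\ge q-1\}|-c_q.$$
So $g$ strictly decreases at each $q$ with $r_p+2\le q\le\gamma_p$, and strictly increases at each $q$ with $\gamma_p<q\le r_{p+1}$. Since $g$ takes non-negative integer values, $s$ consecutive steps of either kind force $G\ge s^2/2$. This proves (12).

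Now let $d(\mathbf A)=\Delta$. Distinct rectangles in columns $k,l$ have distinct vertical inversions, so $u_{kl}v_{kl}\le G'$. By (1), $v_{kl}\ge u_{kl}-1$, and hence $u_{kl}\le\sqrt{G'}+1$. Using $v_{kl}\le u_{kl}+1+c_k-c_l$, together with (4) and Lemmas 1 and 2, we get
$$\Delta\le\sum_p\sum_iz_i(\gamma_p)o_i(\gamma_p)+O(\delta^{3/2}).$$
By Lemma 1(ii), $z_i(q)o_i(q)\le\mu_i(q)\big(|r_i-q|+1+\sqrt G\big)$.

By (2) and its transpose, $g$ and $h$ count cells $ik$ of $\mathbf A$ as follows:

- $g(q)$ counts the 0's with $k\le q\le r_i$ and the 1's with $r_i<q<k$;
- $h(p)$ counts the 0's with $i\le p\le c_k$ and the 1's with $c_k<p<i$.

For a cell $\xi=ik$, let $J_\xi$ be the set of $p$ such that $g(\gamma_p)$ counts $\xi$ and $|r_i-\gamma_p|>E$. Since $\sum_pg(\gamma_p)=T\le\delta$, we have $\sum_\xi|J_\xi|\le\delta$ and
$$\Delta\le\sum_\xi\sum_{p\in J_\xi}|r_i-\gamma_p|+O(\delta^{3/2}).\tag{13}$$
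Consider only cells with $J_\xi$ non-empty. We enlarge each $J_\xi$ by at most one point to an interval $J'_\xi$ such that $h(p)$ counts $\xi$ for every $p\in J'_\xi$.

Suppose $\xi$ holds a 0. Then $J_\xi=\{p\le c_k:\gamma_p<r_i-E\}$ is an interval $[p_0,c_k]$. By (12), $r_{p_0+1}<r_i$, so $p_0\ge i$. Put $p_1=\max(i,p_0-1)$ and $J'_\xi=[p_1,c_k]$. Either $p_1=i$ or $\gamma_{p_1}\ge r_i-E$, and in both cases $r_{p_1}\ge r_i-2E$. Hence, for $p\in J_\xi$,
$$r_i-\gamma_p\le3E+r_{p_1}-r_{p+1}=3E+\sum_{p'\in J'_\xi,\ p'\le p}w_{p'}.$$

Suppose $\xi$ holds a 1. Then $J_\xi=\{p>c_k:\gamma_p>r_i+E\}$ is an interval $[c_k+1,p_0]$. By (12), $r_{p_0}>r_i$, so $p_0<i$. Put $p_1=\min(i-1,p_0+1)$ and $J'_\xi=[c_k+1,p_1]$. Either $p_1=i-1$ or $\gamma_{p_1}\le r_i+E$, and in both cases $r_{p_1+1}\le r_i+2E$. Hence, for $p\in J_\xi$,
$$\gamma_p-r_i\le3E+r_p-r_{p_1+1}=3E+\sum_{p'\in J'_\xi,\ p'\ge p}w_{p'}.$$

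Put $\ell_\xi=|J_\xi\cap P|+\sum_{p\in J'_\xi\setminus P}w_p$, so that $\ell(J'_\xi)\le\ell_\xi+1$. In both cases Lemma 5 gives
$$\sum_{p\in J_\xi}|r_i-\gamma_p|\le\kappa n\,\ell_\xi+3L\,M(J'_\xi)+3E\,|J_\xi|.$$
By the way $g$ and $h$ count cells, $\sum_\xi\ell_\xi$ is at most the left side of the inequality in Lemma 4, and $\sum_\xi M(J'_\xi)\le2T+T'\le3\delta$. Substituting in (13), we obtain
$$\Delta\le\kappa n\delta\,(1+22/L)+9L\delta+O(\delta^{3/2}).$$
Since $L=\lceil\sqrt n\,\rceil$, the lemma follows. ∎

*Proof of Theorem 3.* The lower bound follows from (9). By Lemma 3, there is an absolute constant $C$ such that $\delta\ge Cn^{3/2}$ implies $\Delta/\delta\le1.1\,(n/2+1)\le\kappa n+2$. If $\delta<Cn^{3/2}$, Lemma 6 gives $\Delta/\delta\le\kappa n+O(n^{3/4})$. ∎

## 5. Some practical considerations

In Problem I, Theorem 1 provides a valid $K$ without a pilot study. One multiplies the number of rectangles in the observed matrix by $(m-1)(n-1)/(m+n-3)$. No smaller multiplier gives an upper bound on $\Delta$ for all matrices of that order.

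This is a worst case, and particular marginals can behave much better. Suppose, in Problem I, that all row sums equal $r$ and all column sums equal $c$. By complementing, we may assume $r\le n/2$. Then $u_{kl}=v_{kl}\le c$ and $G=nc(n-r)/2$. Hence $\Delta\le cG$, while $\delta\ge G^2/\binom n2$ by the Cauchy–Schwarz inequality. So
$$\Delta/\delta\le(n-1)/(n-r)<2.$$

Thus, in Problem I, the factor 2 is correct when both marginals are constant. By Theorem 1 it is also correct for all marginals when $(m-3)(n-3)\le2$. This covers the $3\times4$ and $4\times5$ classes in Example 3 of Rao *et al.* (1996). The first of these, after its full column is deleted, is in fact the extremal class of Theorem 1 for $m=n=3$.

## 6. Conclusions

Among matrices with the same marginals, the number of alternating cycles can vary by a factor that grows linearly with the order. Without structural zeros, the largest factor is exactly $(m-1)(n-1)/(m+n-3)$. With a structurally zero diagonal, it is asymptotic to $(2-\sqrt2)n$, which is about 17% more than for square matrices without structural zeros. We have not determined $\rho(n)$ exactly, and we do not know whether the best choice of $t$ in (9) gives its value for all large $n$.
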